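# Eliminating Release from Linear Temporal Logic at Quasi-Polynomial Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

The *release* operator gives Linear Temporal Logic (LTL) a negation normal form of linear size. The usual way of removing it duplicates a subformula and causes an exponential blow-up. This happens both in the weak-until normal form and in the translation of LTL on finite traces into the cosafety fragment. We show that the exponential is avoidable. With size measured on syntax trees, every pure future formula of size $n$ has an equivalent negation normal form of size $2^{O(\log^3 n)}$ whose only temporal operators are *next*, *until*, and *weak until*. The same bound holds for translating LTL on finite traces into coSafetyLTL with an end marker. If the formula is evaluated after a suitable polynomial delay, the latter bound improves to $n^{O(\log n)}$, and to a polynomial for formulas of bounded Strahler number.

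## 1 Introduction

The syntactic fragments of LTL are defined on formulas in negation normal form, where the choice of primitive operators matters. *Release* can be expressed through *weak until* by the law
$$\psi_1\,\mathsf R\,\psi_2\equiv\psi_2\,\mathsf W\,(\psi_1\wedge\psi_2),$$
but nested applications produce exponentially large formulas. This is the standard reason for keeping *release* as a primitive (Baier and Katoen 2008; Sickert and Esparza 2020).

The duplication had concrete consequences in the work of Artale et al. (2023) on the safety and cosafety fragments. To prove hardness results, they translate LTL on finite traces into coSafetyLTL, the fragment with only *next* and *until*, using a letter that marks the end of the trace. The translation was originally stated to be linear, but its clause for *release* repeats an argument. An erratum, prompted by Arteche, records that the reductions are not polynomial and recovers the hardness results by other means (see also Arteche and Hermo 2024).

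This leaves a question about the fragment itself: *must every such translation be exponential?* With shared subformulas the duplication is harmless, so the question concerns formulas written out in full. We know of no earlier subexponential bound, either for this translation or for the weak-until normal form.

We answer the question negatively: both translations can be carried out with size and running time $2^{O(\log^3 n)}$. They define exactly the same languages as the exponential ones and use no additional letters.

The proof views a branch of the syntax tree as a register program that reads the trace backwards. *Until* can simulate such a program, but needs more positions than the trace provides. We make room by shortening the program on each long stretch of the trace, and we show that small formulas without *release* can perform the shortening themselves.

Sec. 2 fixes the notation. Sec. 3 proves two general results on register programs, and Sec. 4 applies them to the evaluation of formulas. Sec. 5 derives the translations for infinite and for finite traces. Sec. 6 relates them to earlier work, and Sec. 7 lists what remains open. Proofs omitted from the body are in the Appendix.

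## 2 Preliminaries

**Linear Temporal Logic.** LTL formulas are built from literals over a set $\Sigma$ of letters with $\wedge,\vee$, *next* $\mathsf X$, *weak next* $\widetilde{\mathsf X}$, *until* $\mathsf U$, and *release* $\mathsf R$. They have the usual semantics on infinite and on nonempty finite traces. On infinite traces we identify $\widetilde{\mathsf X}$ with $\mathsf X$. We use the shortcuts $\top,\bot,\mathsf F,\mathsf G$, and *weak until* is given by $\psi_1\mathsf W\psi_2\equiv(\psi_1\mathsf U\psi_2)\vee\mathsf G\psi_1$. The *expansion laws*
$$\psi_1\mathsf U\psi_2\equiv\psi_2\vee(\psi_1\wedge\mathsf X(\psi_1\mathsf U\psi_2)),\qquad \psi_1\mathsf R\psi_2\equiv\psi_2\wedge(\psi_1\vee\mathsf X(\psi_1\mathsf R\psi_2))$$
hold at every position that has a successor, and $\mathsf W$ obeys the same law as $\mathsf U$.

A formula is *release-free* if it is built from literals with $\wedge,\vee,\mathsf X,\mathsf U,\mathsf W$. It belongs to coSafetyLTL if it also avoids $\mathsf W$.

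For a fresh letter $\mathit{end}$, let $\mathrm{End}(\phi)$ be the set of infinite traces in which $\mathit{end}$ first holds at some position $\ell\ge1$ and the prefix of length $\ell$ is a finite model of $\phi$. This is the language defined by the translation of Artale et al. (2023).

**Size and Rank.** The *size* of a formula is the number of nodes of its syntax tree. Its *rank* is the Strahler number of that tree. Literals have rank $0$, and unary operators preserve the rank. A binary operator with arguments of ranks $r,r'$ has rank $\max(r,r')$ if $r\ne r'$, and $r+1$ otherwise. A formula of size $n$ has rank at most $\log_2 n$.

**Boolean Formulas.** We use two known results.

**Proposition 1** (see Wegener 1987). *Symmetric Boolean functions have formulas over $\wedge,\vee,\neg$ of polynomial size, constructible in polynomial time.*

**Proposition 2** (Kuhtz and Finkbeiner 2012, Theorem 1). *Path checking, that is, deciding whether a finite trace satisfies an LTL formula, is in uniform $\mathsf{AC}^1(\mathsf{logDCFL})\subseteq\mathsf{AC}^2$.*

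An LTL formula and a length determine a Boolean function of the traces of that length. Let $\beta(N)$ be the largest Boolean formula size needed for such a function when the LTL formula and the length are bounded by $N$. Unfolding the circuits of Proposition 2 gives $\beta(N)\le2^{O(\log^3N)}$, with formulas constructible in time $2^{O(\log^3N)}$.

**Predicates and Their Cost.** Fix $n\ge2$ with $|\Sigma|\le n$. All constants hidden by $O(\cdot)$ are absolute. In Secs. 3 and 4, traces are indexed by $\mathbb Z$ and belong to a fixed class $\mathcal T$ closed under shifts.

An *offset formula* is built with $\wedge,\vee,\mathsf U,\mathsf W$ from atoms $\mathsf X^j l$, where $l$ is a literal and the *offset* $j\in\mathbb Z$ may be negative. The atom holds at $p$ iff $l$ holds at $p+j$. We write $\mathsf X^j\theta$ for the result of adding $j$ to all offsets of $\theta$. It holds at $p$ iff $\theta$ holds at $p+j$.

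A *predicate* is a property of positions of traces. It has *cost* $N$ if both it and its negation are defined on $\mathcal T$ by offset formulas with at most $N$ occurrences of atoms.

New predicates are *derived* from given ones if, whenever the given ones have cost $N$ with offsets at most $\rho$ in absolute value, the new ones have cost $n^{O(1)}N$ with offsets at most $\rho+n^{O(1)}$. A constant number of derivations compose into one. We use the following rule throughout.

> **Boolean rule.** A Boolean formula of size $n^{O(1)}$, applied to literals and given predicates shifted by at most $n^{O(1)}$ positions, yields a derived predicate.

By Proposition 1, this rule includes counting among $n^{O(1)}$ bits.

## 3 General Results on Register Programs

**Definition 1** (Machine). A *machine* has Boolean registers $r_1,\dots,r_m$, with $m\le n$. Register $r_k$ has an operation $\circ_k\in\{\wedge,\vee\}$ and a default value $\delta_k\in\{0,1\}$. There are two kinds of *instructions*:

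- a *load* overwrites some set of registers with constants, and is called *skip* if that set is empty;
- $\mathrm{link}_k$, for $k\ge2$, performs $r_k:=r_k\circ_k r_{k-1}$.

A *program* is a finite sequence of instructions. It computes a monotone map $\{0,1\}^m\to\{0,1\}^m$ whose $k$-th output depends only on the first $k$ inputs. The operation $\mathrm{copy}_k$, namely $r_k:=r_{k-1}$, takes two instructions: load the neutral element of $\circ_k$ into $r_k$, then execute $\mathrm{link}_k$.

We encode an instruction by bits $\mathit{zero}_k,\mathit{one}_k,\mathit{link}_k$. They say whether it loads $0$ into $r_k$, loads $1$ into $r_k$, or is $\mathrm{link}_k$.

**Definition 2** (Stream and run). A *stream* places one instruction $I_p$ at each position $p\in\mathbb Z$. Its *run* $V=(V_1,\dots,V_m)$ is defined by induction on $k$. Let $h_{k,p}:\{0,1\}\to\{0,1\}$ be:

- the constant $b$, if $I_p$ loads $b$ into $r_k$;
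- the map $u\mapsto u\circ_kV_{k-1}(p)$, if $I_p=\mathrm{link}_k$;
- the identity, otherwise.

Each of these maps is a constant or the identity. Let $V_k(p)$ be the value of the first constant map among $h_{k,p},h_{k,p+1},\dots$, or $\delta_k$ if there is none.

Since $\mathrm{link}_k$ does not modify $r_{k-1}$, we have $V(p)=I_p(V(p+1))$. Thus a stream is executed from right to left.

**Lemma 1.** *The predicates $V_1,\dots,V_m$ are derived from the predicates encoding the stream.*

*Proof.* Let $\mathsf O_k$ be $\mathsf U$ if $\delta_k=0$, and $\mathsf W$ otherwise. Put
$$\theta_k=\begin{cases}\big(\neg\mathit{zero}_k\wedge(\neg\mathit{link}_k\vee\theta_{k-1})\big)\ \mathsf O_k\ \mathit{one}_k&\text{if }\circ_k=\wedge,\\ \neg\mathit{zero}_k\ \mathsf O_k\ \big(\mathit{one}_k\vee(\mathit{link}_k\wedge\theta_{k-1})\big)&\text{if }\circ_k=\vee,\end{cases}$$
with $\mathit{link}_1=\theta_0=\bot$. Inductively, the left argument says that $h_{k,p}$ is not the constant $0$, and the right one says that it is the constant $1$. Hence $\theta_k$ defines $V_k$. As $\theta_{k-1}$ occurs only once in it, $\theta_k$ uses the given predicates $O(k)$ times.

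The negation of $V$ is the run obtained by exchanging $\wedge$ with $\vee$, and $0$ with $1$, in the machine and in the stream. It is therefore defined in the same way. ∎

The second result bounds the length of programs. The construction in its proof is needed later.

**Theorem 1.** *Every program $P$ computes the same map as a program $\mathrm{short}(P)$ of length $2n^2$ for the same machine.*

*Proof.* Let $P=I_1\cdots I_T$, executed in this order.

*(Removing constants.)* A register is *live* at time $t$ if its content after $I_1\cdots I_t$ is a nonconstant function of the input. By monotonicity, this holds iff its contents on the inputs $0^m$ and $1^m$ differ. Define $P'=J_1\cdots J_T$ as follows:

- $J_t=\mathrm{link}_k$ if $I_t=\mathrm{link}_k$ and both $r_{k-1}$ and $r_k$ are live at time $t-1$;
- $J_t=\mathrm{copy}_k$ if $I_t=\mathrm{link}_k$ and, at time $t-1$, $r_{k-1}$ is live and $r_k$ is constantly the neutral element of $\circ_k$;
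- $J_t$ is skip otherwise.

By induction on $t$, a register that is live at time $t$ has the same content in $P$ and $P'$ on every input. The first two cases are immediate. In the third, $I_t$ leaves each register unchanged or makes it constant.

*(Following edges.)* A vector $z$ has a *$b$-edge at $i$* if $(z_i,z_{i+1})=(b,1-b)$. The *step vector* $e_i^b$ consists of $i$ copies of $b$ followed by $m-i$ copies of $1-b$.

Let $J$ be a link or a copy into $r_k$. Let $S_J$ be $\{0\}$ for a link with $\wedge$, $\{1\}$ for a link with $\vee$, and $\{0,1\}$ for a copy. Then $J$ changes $z$ iff $z$ has a $b$-edge at $k-1$ with $b\in S_J$, in which case it sets $z_k$ to $b$. We claim:

> If $J(z)$ has a $b$-edge at $i$, then $z$ has a $b$-edge at some $i'$ such that $J(e_{i'}^b)=e_i^b$.

If $z$ already has a $b$-edge at $i$, take $i'=i$. Indeed, if $J$ changed $e_i^b$, it would also erase that edge of $z$. Otherwise $J$ changed $z_k$, with $k\in\{i,i+1\}$. A change makes entries $k-1$ and $k$ equal, so $k=i$. Thus $z$ has a $b$-edge at $i-1$ with $b\in S_J$, and $i'=i-1$ works.

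Call $J_t$ *useful* if it changes the current vector when $P'$ is executed on some step vector. Suppose that $J_t$, acting on $r_k$, changes the current vector on some arbitrary input. That vector has a $b$-edge at $k-1$ with $b\in S_{J_t}$. Applying the claim backwards, we find a step vector that $J_1\cdots J_{t-1}$ maps to $e_{k-1}^b$. So $J_t$ is useful. Consequently, all other operations can be deleted without affecting any execution.

*(Counting.)* A change takes $e_i^b$ to $e_{i+1}^b$, and $e_m^b$ never changes. Hence there are at most $2\sum_{i=1}^{m-1}(m-i)=m(m-1)$ useful operations.

In $\mathrm{short}(P)$, the $j$-th useful operation occupies slots $2j-1$ and $2j$. Slot $2n^2$ loads every register that is not live at time $T$ with its final constant. All remaining slots contain skip. ∎

## 4 Evaluation of Formulas without Release

Fix an LTL formula $\phi$ of size at most $n$ and rank $s$, and put
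$$D=4n^3+1,\qquad L=(n+1)D.$$
Traces that end with a short period offer no room for our programs, so we treat the truth values there as given for now.

**Definition 3** (Hints). *Hints* for $\phi$ on $\mathcal T$ are predicates $H_\psi^0,H_\psi^1$, for each subformula $\psi$, such that:

1. if $H_\psi^b$ holds at a position, then $\psi$ has value $b$ there;
2. on every trace of $\mathcal T$ with a suffix of period at most $D$, the predicate $H_\psi^0\vee H_\psi^1$ holds at all sufficiently large positions.

**Theorem 2.** *If $\phi$ has hints of cost $N$ with offsets $n^{O(1)}$, then every subformula of $\phi$ has cost $n^{O(s+1)}N$ with offsets $n^{O(1)}$.*

The proof occupies the next three subsections.

### 4.1 Cutting a Trace into Segments

The *window* at $p$ is the factor $\sigma_p\cdots\sigma_{p+L-1}$ of the trace. The next lemma is a form of the aperiodicity of LTL.

**Lemma 2.** *If $1\le\pi\le D$ and the windows at $p$ and $p+\pi$ are equal, then every subformula of $\phi$ has the same value at $p+j$ and $p+\pi+j$, for all $0\le j\le D$.*

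**Lemma 3.** *There are a number $B=n^{O(1)}$ and $n^{O(1)}$ predicates $\mathit{Cut}_\gamma$, derived from the literals, such that on every trace:*

1. *every position satisfies some $\mathit{Cut}_\gamma$;*
2. *each $\mathit{Cut}_\gamma$ holds somewhere in any $B$ consecutive positions;*
3. *two positions at distance at most $D$ that satisfy the same $\mathit{Cut}_\gamma$ have equal windows.*

*Proof.* Read the window at $p$ as a binary number $w(p)<2^{nL}$. Let $q(p)$ be the least prime that divides none of the nonzero numbers among $w(p)-w(p+j)$, for $1\le j\le D$. Their product has fewer than $nLD$ prime factors. So $q(p)$ is among the first $nLD$ primes, and $q(p)=n^{O(1)}$.

Give $p$ the *colour* $(q(p),\,w(p)\bmod q(p))$. The set $\Gamma$ of colours has size $n^{O(1)}$. By the choice of $q$, positions of equal colour at distance at most $D$ have equal windows.

For fixed $q$ and $r$, the condition $w(p)\equiv r\pmod q$ becomes a symmetric function once the bit of weight $2^i$ is repeated $(2^i\bmod q)$ times. Colours are determined by these conditions and by equalities of windows, so they are derived by the Boolean rule.

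For each $\gamma\in\Gamma$, order $\Gamma$ linearly with $\gamma$ first. Let $\mathit{Cut}_\gamma$ hold at $p$ iff no position within distance $D$ of $p$ has a smaller colour.

Item 1 follows by taking for $\gamma$ the colour of the position. Item 3 holds because the two positions must have equal colours. For item 2, start anywhere and keep moving to a smaller colour within distance $D$. This stops, at a position satisfying $\mathit{Cut}_\gamma$, after fewer than $|\Gamma|$ moves. Thus $B=2D|\Gamma|+1$ suffices. ∎

Fix $\gamma$, and let $\cdots<c_i<c_{i+1}<\cdots$ be the positions satisfying $\mathit{Cut}_\gamma$. *Segment* $i$ is the interval $[c_i,c_{i+1})$, whose length is at most $B$. It is *long* if its length exceeds $D$, and *short* otherwise. The right endpoints $c_{i+1}$ of long segments are defined by
$$\mathit{Long}=\mathit{Cut}_\gamma\wedge\bigwedge_{j=1}^D\mathsf X^{-j}\neg\mathit{Cut}_\gamma .$$

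### 4.2 Shortening Programs inside Segments

Fix a machine. A *family* of length $T$ assigns a program of length $T$ to each long segment. It is presented by predicates whose values at $c_{i+1}$ encode the program of segment $i$. Their values elsewhere are irrelevant.

If $T\le D$, the *layout* of the family is the stream that has the $t$-th instruction of each long segment $i$ at position $c_{i+1}-t$, and skip elsewhere. The layout is derived by the Boolean rule, since each of its encoding bits has the form $\bigvee_{t=1}^T\mathsf X^t(\mathit{Long}\wedge\mathit{bit}_t)$.

**Lemma 4.** *From a family of length $n^{O(1)}$ one can derive a family of length $2n^2$ whose programs compute the same maps.*

*Proof.* *(Executing a program.)* Consider a family of length at most $4n^3$ and a fixed input $z$. Prefix each program with the load of $z$ into all registers. The length is now at most $D$, so we can take the layout and its run $V$. At $c_{i+1}$, the predicate $\mathsf X^{-(t+1)}V_k$ gives the content of $r_k$ after $t$ instructions on input $z$. By Lemma 1, these contents are derived predicates.

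*(Shortening a block.)* Consider a family of programs $P$ of length $2n^3$. We follow the proof of Theorem 1.

1. Execute $P$ on $0^m$ and $1^m$. This gives, at every time, the live registers and the values of the others.
2. Derive $P'$ by the Boolean rule. With two instructions per operation, its length is $4n^3$.
3. Execute $P'$ on the at most $2m$ step vectors. Comparing the contents before and after each operation gives the useful operations.
4. Derive $\mathrm{short}(P)$ by the Boolean rule, counting to locate the $j$-th useful operation.

This is a constant number of derivations.

*(Iterating.)* Pad the given family to length $2n^e$, for a constant $e\ge3$. Split its programs into blocks of length $2n^3$, shorten each block, and concatenate the results. The length becomes $2n^{e-1}$. After $e-2$ rounds it is $2n^2$. ∎

### 4.3 Proof of Theorem 2

We show that every subformula $\psi$ is derived from the hints and from subformulas of smaller rank. Applying this $s+1$ times gives cost $n^{O(s+1)}N$ and offsets $(s+1)n^{O(1)}=n^{O(1)}$.

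*(The machine.)* Descend from $\psi$ to a literal, always entering an argument of largest rank. Call the formulas visited $\psi=\psi_m,\dots,\psi_1$. If $\psi_k$ is binary, its other argument $\alpha$ has smaller rank than $\psi$.

Let $v_k(p)$ be the value of $\psi_k$ at $p$, and let $v=(v_1,\dots,v_m)$. Put $\delta_k=1$ if the main operator of $\psi_k$ is $\mathsf R$, and $\delta_k=0$ otherwise. For binary $\psi_k$, the following table specifies $\circ_k$ and the update of $r_k$ at $p$. In all other cases, put $\circ_k=\wedge$.

| $\psi_k$ | $\circ_k$ | $\alpha$ true at $p$ | $\alpha$ false at $p$ |
|---|---|---|---|
| $\alpha\wedge\psi_{k-1}$ | $\wedge$ | copy | load $0$ |
| $\alpha\vee\psi_{k-1}$ | $\vee$ | load $1$ | copy |
| $\alpha\,\mathsf U\,\psi_{k-1}$ | $\vee$ | link | copy |
| $\psi_{k-1}\,\mathsf U\,\alpha$ | $\wedge$ | load $1$ | link |
| $\alpha\,\mathsf R\,\psi_{k-1}$ | $\wedge$ | copy | link |
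| $\psi_{k-1}\,\mathsf R\,\alpha$ | $\vee$ | link | load $0$ |

Let $C_p$ be the following program, padded to two instructions per register. First, execute $\mathrm{copy}_k$ for all $k$ with $\psi_k=\mathsf X\psi_{k-1}$, in decreasing order of $k$. Next, load $v_1(p)$ into $r_1$. Finally, perform the updates in the table in increasing order of $k$. By the expansion laws, $C_p$ maps $v(p+1)$ to $v(p)$.

We also need its effect on a possibly incorrect value of $r_k$. If the main operator of $\psi_k$ is $\mathsf U$ or $\mathsf R$, substitute the actual values of its arguments at $p$ into its expansion law. This gives a map $g_{k,p}$ from the value of $\psi_k$ at $p+1$ to its value at $p$. For other $\psi_k$, let $g_{k,p}$ be the constant $v_k(p)$. Each $g_{k,p}$ is a constant or the identity, and:

- **(a)** If $z$ agrees with $v(p+1)$ below $k$, then $C_p(z)$ agrees with $v(p)$ below $k$, and its $k$-th entry is $g_{k,p}(z_k)$.
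- **(b)** If $g_{k,p'}$ is the identity for all $p'\ge p$, then $v_k(p)=\delta_k$.

*(The stream.)* Fix $\gamma$. Assign to each long segment $i$ the program $C_{c_{i+1}-1}\cdots C_{c_i}$, padded to length $2mB$. This family is derived by the Boolean rule from $\mathit{Cut}_\gamma$ and the formulas $\alpha$. Shorten it by Lemma 4 and take the layout.

In addition, at the first position of each short segment, place the load that sets $r_k$ to $b$ for all $k,b$ such that $H_{\psi_k}^b$ holds there. Let $V^\gamma=V$ be the run of the resulting stream. It is derived by Lemma 1.

*(Correctness.)* We prove by induction on $k$ that $V_k(c_i)=v_k(c_i)$ for all $i$. Let
$$f_i=h_{k,c_i}\circ\cdots\circ h_{k,c_{i+1}-1},$$
so that $V_k(c_i)=f_i(V_k(c_{i+1}))$.

If segment $i$ is long, its instructions compute the same map as the unshortened program. By the inductive hypothesis and (a),
$$f_i=g_{k,c_i}\circ\cdots\circ g_{k,c_{i+1}-1}.\tag{1}$$
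If it is short, $f_i$ is the identity or the constant $v_k(c_i)$, and $v_k(c_i)=v_k(c_{i+1})$ by Lemmas 2 and 3. In both cases, $v_k(c_i)=f_i(v_k(c_{i+1}))$. Therefore $V_k(c_i)=v_k(c_i)$ whenever some $f_j$ with $j\ge i$ is constant.

Suppose instead that all these $f_j$ are identities. Then so are all $h_{k,p}$ with $p\ge c_i$, and $V_k(c_i)=\delta_k$. We must show that $v_k(c_i)=\delta_k$.

First, there are long segments arbitrarily far to the right. Otherwise, all segments from some $j$ on are short, and all their endpoints have the same window $u$. This word has period $\pi=c_{j+1}-c_j\le D$. Every $p\ge c_j$ lies fewer than $D$ positions after such an endpoint, so $p$ and $p+\pi$ lie in one occurrence of $u$. The trace thus has a suffix of period $\pi$. The hints then make all sufficiently late $f_j$ constant, a contradiction.

Now take $p\ge c_i$. If $p$ is in a long segment, $g_{k,p}$ is the identity by (1). Otherwise, $p=c_j+t$ lies in a short segment $j$, with $t<D$. Let $j'$ be the next long segment, which contains $c_{j'}+t$. Repeated use of Lemma 2 shows that all subformulas have the same values at $p$ and at $c_{j'}+t$. Hence $g_{k,p}=g_{k,c_{j'}+t}$ is again the identity. By (b), $v_k(c_i)=\delta_k$, completing the induction.

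Finally, by item 1 of Lemma 3,
$$\psi\equiv\bigvee_\gamma(\mathit{Cut}_\gamma\wedge V_m^\gamma)$$
at every position. One more use of the Boolean rule concludes the proof. ∎

## 5 Size of the Translations

We can now state the main results.

**Theorem 3.** *Every LTL formula of size $n\ge2$ and rank $s$ is equivalent, on infinite traces, to a release-free formula of size at most*
$$n^{O(s+1)}\,\beta(n^{O(1)})^2\le2^{O(\log^3n)}.$$

**Theorem 4.** *Let $\phi$ be an LTL formula of size $n\ge2$ and rank $s$. Then:*

1. *$\mathrm{End}(\phi)$ is defined by a coSafetyLTL formula of size at most $n^{O(s+1)}\beta(n^{O(1)})\le2^{O(\log^3n)}$;*
2. *for some $d=n^{O(1)}$, the language $\mathrm{End}(\mathsf X^d\phi)$ is defined by a coSafetyLTL formula of size at most $n^{O(s+1)}\le n^{O(\log n)}$.*

All steps are explicit substitutions into the Boolean formulas of Sec. 2, so translations of size $2^{O(\log^3n)}$ can be computed in time $2^{O(\log^3n)}$.

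Item 2 gives a polynomial bound whenever the rank is bounded. For instance, the rank is at most $1$ if every binary operator has a literal as one of its arguments. The usual translation is already exponential on this class.

### 5.1 Translation on Infinite Traces

Two tasks remain: removing negative offsets and supplying hints. Both reduce to path checking.

**Lemma 5.** *Let $d=n^{O(1)}$. The value of $\phi$ at position $0$ of an infinite trace is given by a Boolean formula of size $\beta(n^{O(1)})$ in the letters at positions $0,\dots,d$ and the values of the subformulas at $d$.*

**Lemma 6.** *For each subformula $\psi$ and each $\pi\le D$, there is a Boolean formula $\mathit{val}_{\psi,\pi}$ of size $\beta(n^{O(1)})$ that maps every word $u$ of length $\pi$ to the value of $\psi$ on $u^\omega$.*

*Proof of Theorem 3.* Let $\mathcal T$ contain all traces. The predicate
$$\mathit{Per}_\pi=\mathsf G\bigwedge_{a\in\Sigma}(a\leftrightarrow\mathsf X^\pi a)$$
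has cost $O(n)$, since $\mathsf G\chi\equiv\chi\mathsf W\bot$ and $\neg\mathsf G\chi\equiv\top\mathsf U\neg\chi$. By Lemma 6, the predicates
$$H_\psi^1=\bigvee_{\pi=1}^D(\mathit{Per}_\pi\wedge\mathit{val}_{\psi,\pi}),\qquad H_\psi^0=\bigvee_{\pi=1}^D(\mathit{Per}_\pi\wedge\neg\mathit{val}_{\psi,\pi})$$
are hints, where $\mathit{val}_{\psi,\pi}$ reads the $\pi$ positions starting at the current one. They have cost $n^{O(1)}\beta(n^{O(1)})$ and offsets at most $D$.

Theorem 2 gives offset formulas for all subformulas and their negations, with offsets in $[-d,d]$ for some $d=n^{O(1)}$. Shift them by $d$. All offsets become nonnegative, so we obtain ordinary release-free formulas of size $n^{O(s+1)}\beta(n^{O(1)})$. They give the values of the subformulas, and of their negations, at position $d$. This remains true on traces indexed by $\mathbb N$, because such traces can be extended to the left.

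Substitute them into the formula of Lemma 5, after pushing its negations to the leaves. ∎

### 5.2 Translation on Finite Traces

*Proof of Theorem 4.* We start from the reduction of De Giacomo and Vardi (2013). Let $t$ preserve literals and Boolean connectives, and put
$$\begin{aligned}t(\mathsf X\psi)&=\mathsf X(\neg\mathit{end}\wedge t(\psi)),& t(\psi_1\mathsf U\psi_2)&=t(\psi_1)\,\mathsf U\,(\neg\mathit{end}\wedge t(\psi_2)),\\ t(\widetilde{\mathsf X}\psi)&=\mathsf X(\mathit{end}\vee t(\psi)),& t(\psi_1\mathsf R\psi_2)&=t(\psi_1)\,\mathsf R\,(\mathit{end}\vee t(\psi_2)).\end{aligned}$$
At each position of a finite trace $\sigma$, the value of $\phi$ equals that of $t(\phi)$ in the *padded* trace $\sigma\{\mathit{end}\}^\omega$. The formula $t(\phi)$ has size at most $3n$. Its rank is at most $s+1$, since adjoining a literal changes a rank $r$ into $\max(r,1)$.

Let $\mathcal T$ consist of the traces that avoid $\mathit{end}$ before some position and equal $\{\mathit{end}\}$ from there on. For a subformula $\psi$ of $t(\phi)$, let $H_\psi^b$ be $\mathit{end}$ if $\psi$ has value $b$ on $\{\mathit{end}\}^\omega$, and $\bot$ otherwise. These are hints of constant cost. Proceeding as in Sec. 5.1, with $3n$ in place of $n$, we obtain two release-free formulas:

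- $\theta_d$, of size $n^{O(s+1)}$, equivalent to $\mathsf X^dt(\phi)$ on padded traces;
- $\theta$, of size $n^{O(s+1)}\beta(n^{O(1)})$, equivalent to $t(\phi)$ on padded traces.

It remains to remove $\mathsf W$ and the dependence on the padding. For a release-free $\chi$, let $\kappa_\chi\in\{\top,\bot\}$ be its value on $\{\mathit{end}\}^\omega$, and write
$$\langle\eta\rangle_\chi=(\neg\mathit{end}\wedge\eta)\vee(\mathit{end}\wedge\kappa_\chi).$$
Let $(\cdot)^*$ commute with $\wedge,\vee$. For literals $l$ and $\mathsf O\in\{\mathsf U,\mathsf W\}$, put
$$l^*=\langle l\rangle_l,\qquad(\mathsf X\chi)^*=\langle\mathsf X\chi^*\rangle_{\mathsf X\chi},\qquad(\chi_1\mathsf O\chi_2)^*=(\neg\mathit{end}\wedge\chi_1^*)\,\mathsf U\,\langle\chi_2^*\rangle_{\chi_1\mathsf O\chi_2}.$$
This is a translation into coSafetyLTL of linear size.

Suppose that $\mathit{end}$ first holds at position $\ell$ of a trace $\tau$, and let $\sigma$ be the prefix of length $\ell$. For $p\le\ell$, the value of $\chi^*$ at $p$ in $\tau$ equals that of $\chi$ at $p$ in $\sigma\{\mathit{end}\}^\omega$. This follows by induction on $\chi$ and backward induction on $p$: at $\ell$ both values are $\kappa_\chi$, and before $\ell$ they obey the same recurrences.

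Hence $\neg\mathit{end}\wedge\mathsf F\mathit{end}\wedge\theta^*$ defines $\mathrm{End}(\phi)$, and $\bigwedge_{j=0}^d\mathsf X^j\neg\mathit{end}\wedge\mathsf F\mathit{end}\wedge\theta_d^*$ defines $\mathrm{End}(\mathsf X^d\phi)$. ∎

## 6 Discussion

The closest earlier translations are those of Artale et al. (2023) and Duret-Lutz (2026), which both rewrite each *release* by a fixed pattern. The next observation shows that no fixed pattern could prove Theorem 3: any such pattern is exponential on $a_1\mathsf R(a_2\mathsf R(\cdots\mathsf R\,b))$.

**Proposition 3.** *Every release-free formula equivalent to $a\,\mathsf R\,b$ on infinite traces contains at least two occurrences of $b$.*

In other settings, such duplication leads to a true succinctness gap. For example, bi-implication makes modal logic exponentially more succinct (Berkholz, Kuske, and Schwarz 2024). Our results exclude an exponential gap for *release*. They also show that some smaller gaps would be hard to establish.

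**Corollary 1.** *If $\beta$ is polynomially bounded, then the translations of Theorem 3 and Theorem 4(1) exist with size $n^{O(\log n)}$, and with polynomial size for formulas of bounded rank.*

A superpolynomial lower bound for a family of bounded rank would therefore place path checking outside nonuniform $\mathsf{NC}^1$, and in particular separate $\mathsf{NC}^1$ from $\mathsf P$.

Several ingredients have precedents. Kuhtz and Finkbeiner (2012) view a formula with evaluated side arguments as a planar monotone circuit, and they detect constant gates using the all-zero and all-one inputs. Following intervals of ones through such circuits is a classical technique (see Barrington et al. 1999). Theorem 1 is related to the polynomial size bound for planar monotone circuits of Beynon and Buckle (1987). Here we need a version that keeps the same registers and can be computed with a constant number of rounds of executions. Lemma 3 is a quantitative marker lemma in the spirit of Krieger (1982), obtained through colour reduction in the style of Cole and Vishkin (1986) and Linial (1992).

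## 7 Conclusions

We have shown that *release* can be eliminated at quasi-polynomial cost, both in favour of *weak until* on infinite traces and in the translation from finite traces into coSafetyLTL. The exponents are large, so the construction is a result about succinctness rather than a practical procedure.

Two questions remain open. The first is whether polynomial translations exist. We prove no superlinear lower bound for unrestricted translations. The second is whether *strong release* can be eliminated at subexponential cost within the cosafety fragment when no end marker is available. Our construction uses negations of subformulas, and so does not settle that case.

## Appendix: Proofs

The *height* of a formula is that of its syntax tree. Literals have height $0$, and all subformulas of $\phi$ have height less than $n$.

**Proof of Lemma 2.** We show by induction that, if $\psi$ has height $h$ and $\sigma_i=\sigma_{i+\pi}$ for all $i\in[p,p+h\pi]$, then $\psi$ has equal values at $p$ and $p+\pi$. The cases of literals, Boolean connectives, and $\mathsf X$ are immediate.

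For $\mathsf U$ and $\mathsf R$, the inductive hypothesis says that the arguments have the same sequences of values on $[p,p+\pi)$ and on $[p+\pi,p+2\pi)$. The expansion law therefore yields the same monotone map $f:\{0,1\}\to\{0,1\}$ on both intervals. Every such map is idempotent, so
$$\psi(p)=f(f(\psi(p+2\pi)))=f(\psi(p+2\pi))=\psi(p+\pi).$$
Apply this at $p+j$, noting that $j+h\pi\le nD<L$. ∎

**Proof of Lemma 5.** Take the first $d+1$ positions of the trace. Mark the last one with a fresh letter $e$, and record there the value of each subformula $\psi$ in a fresh letter $z_\psi$. Write
$$[\eta]_\psi=(\neg e\wedge\eta)\vee(e\wedge z_\psi).$$
Let $(\cdot)'$ preserve literals and Boolean connectives. For $\mathsf O\in\{\mathsf U,\mathsf R\}$, put
$$(\mathsf X\psi)'=[\mathsf X\psi']_{\mathsf X\psi},\qquad(\psi_1\mathsf O\psi_2)'=\psi_1'\ \mathsf O\ [\psi_2']_{\psi_1\mathsf O\psi_2}.$$

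At the last position of a finite trace, $\mathsf U$ and $\mathsf R$ reduce to their right arguments. Hence $\psi'$ has there the value that $\psi$ has in the infinite trace. By structural induction and the expansion laws, the same holds at all earlier positions. Since $\phi'$ has size $O(n)$, the definition of $\beta$ gives the required formula. ∎

**Proof of Lemma 6.** Consider the finite trace $u^n$. For $0\le h<n$, let a fresh letter $b_h$ hold exactly in the first $n-h$ copies of $u$. Let $(\cdot)'$ preserve literals, Boolean connectives, and $\mathsf X$. For *until* and *release* formulas of height $h$, put
$$(\psi_1\mathsf U\psi_2)'=\psi_1'\,\mathsf U\,(b_{h-1}\wedge\psi_2'),\qquad(\psi_1\mathsf R\psi_2)'=\psi_1'\,\mathsf R\,(\neg b_{h-1}\vee\psi_2').$$

We claim that, for $\psi$ of height $h$, the value of $\psi'$ in $u^n$ equals that of $\psi$ in $u^\omega$ wherever $b_h$ holds. By induction, the arguments are evaluated correctly wherever $b_{h-1}$ holds. This settles Boolean connectives and $\mathsf X$.

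For $\mathsf U$, a witness for $\psi'$ lies where $b_{h-1}$ holds, so it is also a witness for $\psi$. Conversely, if $\psi$ holds at $p$ in $u^\omega$, periodicity puts its first witness before $p+\pi$, where $b_{h-1}$ holds. The case of $\mathsf R$ is dual.

Position $0$ satisfies every $b_h$. Moreover, $\psi'$ has size $O(n)$ and the trace has length at most $nD$. The definition of $\beta$ gives $\mathit{val}_{\psi,\pi}$. ∎

**Proof of Proposition 3.** Suppose that a release-free $\theta\equiv a\,\mathsf R\,b$ has a single occurrence of $b$. That occurrence must be positive, as otherwise $\theta$ would be antitone in $b$. Let $Q$ denote the set of positions where $b$ holds.

Assume first that the occurrence is not inside the left argument of any $\mathsf U$ or $\mathsf W$. By structural induction, with the other letters fixed, a subformula that holds at a position for $Q=Q_1\cup Q_2$ holds there for $Q=Q_1$ or for $Q=Q_2$. But when $a$ is always false, $\theta$ expresses $\mathsf Gb$, which lacks this property.

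So $b$ occurs in the left argument of a subformula $\eta=\chi\,\mathsf O\,\alpha$, with $\mathsf O\in\{\mathsf U,\mathsf W\}$. Make all other letters always true. Then $\alpha$ is constant, and $\eta$ reduces to $\top$, $\bot$, or $\mathsf G\chi$.

Compare the traces with $Q=\{0\}$ and $Q=\emptyset$. The second is constant and equals every proper suffix of the first. Thus, if $\eta$ holds anywhere in the first, it holds everywhere in the second. By monotonicity, if the first trace satisfies $\theta$, so does the second. However, only the first satisfies $a\,\mathsf R\,b$, a contradiction. ∎
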